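# The Minimax Rate of Group-Robust Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that serves many groups of tasks must share one small replay buffer among them. For bounded Lipschitz losses with $d$ parameters, $K$ groups and buffer size $M$, the known bound on the KL-regularized worst-group excess risk is $\widetilde O(\sqrt{dK/M})$, whatever the regularization strength $\lambda$. In this paper, we determine the optimal rate for every fixed $d$, up to logarithmic factors. For tasks of size $n$, it is

$$
n^{-1/2}+M^{-\alpha}\min\Big\{\sqrt A,\ \sqrt K+(KA/M)^{\alpha}\Big\},\qquad \alpha=\tfrac12+\tfrac1d,\quad A=\min\{M,\lceil\lambda^{-d}\rceil\}.
$$

The memory term is always $O((K/M)^{1/2+1/d})$. For fixed $\lambda>0$ it is $O(M^{-1/2-1/d})$, even when groups outnumber buffer slots. We design a replay algorithm that attains this rate for arbitrary arrivals, and we prove a matching lower bound for all selection and update rules. We also determine the rate when group identities are unknown and no separation between groups is assumed.

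## 1 Introduction

Rehearsal-based continual learning (CL) protects earlier knowledge by storing a few past samples. When tasks come from different subpopulations, a good average can hide the loss of an entire group. Anonymous (2026) formalized this concern as *group-robust continual learning* (GRCL), in which the learner minimizes a regularized worst-group risk. Their main guarantee, Proposition 1 combined with Lemma 2, bounds the excess risk of group-balanced replay by $\widetilde O(\sqrt{dK/M})$. It is the best guarantee we know of for this setting.

However, that bound is the sampling error of $M/K$ random examples. It leaves open whether the buffer can be used better, whether every group needs its own share, and whether regularization reduces the memory required. The accompanying lower bound concerns only empirical risk minimization with reservoir sampling.

One line of related work analyzes the average error of rehearsal (Deng et al., 2025; Peng et al., 2026), or proves that realizable PAC continual learning needs memory linear in the number of tasks (Chen et al., 2022). King et al. (2026) study the regularized objective in CL empirically. A second line treats group distributionally robust optimization with continued access to every group (Sagawa et al., 2019; Haghtalab et al., 2022; Carmon & Hausler, 2022; Nguyen et al., 2024). A third approximates a single parametrized average faster than random sampling does, through control variates (Heinrich & Sindambiwe, 1999) or discrepancy (Matoušek, 1995; Karnin & Liberty, 2019; Bozzai & Rothvoss, 2023). We use ideas from all three, but none determines how memory should be shared under a soft maximum. This leads to our question: **What is the smallest group-robust excess risk that a buffer of size $M$ permits?**

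Our contributions are as follows.

- In Section 3, we give replay designs that improve the exponent from $1/2$ to $1/2+1/d$ and that remove $K$ from the memory term for fixed $\lambda>0$. For $d\ge3$, the better exponent is available with the original buffer and model update.
- In Sections 4.1 and 4.2, we combine the designs into one algorithm (Theorem 1) and prove a matching lower bound (Theorem 2). For fixed $d$, these determine the joint dependence on $M,K,\lambda,n$ up to logarithms.
- In Section 4.3, we treat unknown identities without separation, parametric or stationarity assumptions. Up to logarithms, hiding the identities costs nothing at $\lambda=0$. In general it adds an unavoidable term of order $\min\{\lambda,1\}$ (Theorem 3).

## 2 System Model and Problem Formulation

In this section, we specify what a learner may store and recall the bound to be improved. Throughout, $C$ denotes a universal constant that may change between occurrences.

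### 2.1 Rehearsal-based CL

At step $t$, the learner receives a dataset $D_t$ of at least $n$ independent samples from the distribution $\mathcal D_{I_t}$ of group $I_t$. The arrival sequence is arbitrary but fixed in advance. Groups are numbered by first appearance, and $K_t$ of them have appeared by time $t$. Except in Section 4.3, $I_t$ is observed. We use only the basic assumption of Anonymous (2026).

**Assumption 1.** *The compact set $\mathcal W\subset\mathbb R^d$ lies in the ball of radius $W$. For every $z$, the loss $\ell(\cdot,z)$ is $L$-Lipschitz and satisfies $|\ell(\cdot,z)|\le B$.*

Between tasks, a learner keeps at most $M$ **slots**. Each slot holds either one past sample or one word of $p$ bits. Labels, counters and stored loss values are all charged to this budget, so a stored number costs as much as a stored sample. Our algorithms use $p=O(\log((2+B/(LW))MK_t))$. The learner may randomize, and its computation is unrestricted.

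### 2.2 GRCL Formulation and Limitations of Uniform Replay

Let $L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$. With the default uniform reference weights $u_t$, the GRCL objective is

$$
\phi_t(w)=\max_{q\in\Delta_{K_t}}\Big\{\sum_kq_kL_k(w)-\lambda D_{\rm KL}(q\|u_t)\Big\}=\lambda\log\Big(\frac1{K_t}\sum_ke^{L_k(w)/\lambda}\Big). \tag{1}
$$

At $\lambda=0$, such expressions denote the maximum. The right side is $1$-Lipschitz in the vector of group losses under the sup norm. The excess risk of the model $w_t$ is $\mathcal E(w_t)=\mathbb E[\phi_t(w_t)-\min_{\mathcal W}\phi_t]$, which never exceeds $2\min\{B,LW\}$. Define

$$
\zeta(n,J)=B\sqrt{\frac{1+d\log(1+2LW\sqrt n/B)+\log J}{n}}.
$$

**Lemma 1.** *Consider $J$ datasets of at least $n$ i.i.d. samples each. The largest sup-norm distance between an average loss and its expectation has mean at most $C\zeta(n,J)$. With probability at least $1-\delta$, it is at most $C\zeta(n,J/\delta)$.*

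Appendix A contains the standard proof. In this notation, the bound of Anonymous (2026) is of order $\zeta(M/K_t,K_t)$. Their difficulty-adaptive bound also contains a term of order at least $B\sqrt{K_t/M}$ when $K_t\ge2$.

A sharper analysis of uniform replay cannot remove this term. Take $\lambda=0$, $\mathcal W=[-1,1]$ and $m=\lfloor M/K\rfloor$. Give one old group the loss $zw$, where $z$ is a sign with mean $m^{-1/2}$, and give the other groups the loss $-1$. By the central limit theorem, $m$ uniformly stored signs have a negative average with probability bounded away from zero as $m$ grows. The learner then loses $2m^{-1/2}$.

The rate that replaces $\sqrt{K/M}$ is

$$
\mathcal R_\lambda(M,K)=M^{-\alpha}\min\Big\{\sqrt A,\ \sqrt K+\Big(\frac{KA}{M}\Big)^{\alpha}\Big\}, \tag{2}
$$

where $\alpha=\frac12+\frac1d$ and $A=\min\{M,\lceil(LW/\lambda)^d\rceil\}$, with $A=M$ at $\lambda=0$. Up to the cap at $M$, the quantity $A$ counts the regions of $\mathcal W$ within which the adversarial weights change by only a constant factor.

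## 3 Rehearsal GRCL with Anchored Updates and Shared Replay

In this section, we develop the replay designs. Their proofs are in Appendix B. We rescale so that $L=W=1$ and write $K=K_t$. Each design has a size parameter $M\ge2$ and uses at most $CM$ slots. Section 4 restores the exact budget.

Let $F_k$ be the average loss on the first task of group $k$. Let $\Phi$ be (1) with $F_k$ in place of $L_k$. A *draw from group $k$* is an independent uniform draw from that first task.

Fix **anchors** $a_1,a_2,\ldots\in\mathcal W$, each as far as possible from its predecessors. They do not depend on the data. Let $\pi_N(w)$ be a nearest point to $w$ among the first $N$ anchors. A volume argument gives

$$
\|w-\pi_N(w)\|\le4N^{-1/d}. \tag{3}
$$

Unless stated otherwise, $w_t$ minimizes an estimate $\widehat\Phi$ of $\Phi$ over the set $\mathcal G$ of the first $M^{2d}$ anchors. Let $\Gamma$ be the least odd integer that is at least $32d\log M$.

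### 3.1 Anchored Model Update

Suppose $K\le M$ and let $m=\lfloor M/K\rfloor$. For each group, store $m$ draws $z_{k1},\ldots,z_{km}$ and the values $F_k(a_1),\ldots,F_k(a_m)$. When $K$ grows, truncate both lists. Following the control-variate idea of Heinrich & Sindambiwe (1999), set

$$
\widetilde F_k(w)=F_k(\pi_m(w))+\frac1m\sum_{i=1}^m\big[\ell(w,z_{ki})-\ell(\pi_m(w),z_{ki})\big]. \tag{4}
$$

We obtain $\widehat\Phi$ by substituting these estimates into (1).

**Proposition 1.** *The anchored update satisfies $\mathcal E(w_t)\le C\sqrt\Gamma\,(K/M)^\alpha+C\zeta(n,K)$.*

For $d\ge3$, the standard combination of partial coloring, chaining and halving gives the same exponent without any stored loss values.

**Proposition 2.** *Let $d\ge3$ and $K\le M$. There is a selection rule keeping at most $\lfloor M/K\rfloor$ unweighted samples per group such that minimizing the empirical version of (1) on the buffer and $D_t$ gives*

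$$
\mathcal E(w_t)\le C\big(\sqrt d\,(K/M)^\alpha+BK/M+\zeta(n,K)\big).
$$

### 3.2 Replay Buffer Allocation across Regions

We now exploit the regularization. First, we maintain a **table** of $\Phi(a_1),\ldots,\Phi(a_M)$. When group $k$ first arrives, its entries are updated by

$$
\Phi\leftarrow\lambda\log\Big(\frac{k-1}{k}e^{\Phi/\lambda}+\frac1ke^{F_k/\lambda}\Big). \tag{5}
$$

The table alone determines $\Phi$ to within $r:=4M^{-1/d}$.

Suppose $A<M$, so that $M^{-1/d}\le A^{-1/d}\le\lambda$. Given $w$, put $b=\pi_M(w)$ and $a=\pi_A(w)$. Then $\|w-b\|\le r\le4\lambda$, and both $w$ and $b$ lie within $8\lambda$ of $a$. It remains to estimate

$$
\Psi(w)=e^{(\Phi(w)-\Phi(b))/\lambda}-1 .
$$

From an estimate $\widehat\Psi$ we form $\widehat\Phi(w)=\Phi(b)+\lambda\log\max\{e^{-4},1+\widehat\Psi(w)\}$. Since $1+\Psi\ge e^{-4}$,

$$
|\widehat\Phi(w)-\Phi(w)|\le e^4\lambda\,|\widehat\Psi(w)-\Psi(w)|. \tag{6}
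$$

Exponentiating a sample average creates a bias that does not average out over groups. We avoid it with the Poisson estimator (Wagner, 1987; Beskos et al., 2006). A **packet of rate $\nu$** consists of a $\mathrm{Poisson}(\nu)$ number of draws $z_i$ from one group. For $c\in\mathcal W$, define

$$
Y_c(w)=\prod_i\Big(1+\frac{\ell(w,z_i)-\ell(c,z_i)}{\nu\lambda}\Big).
$$

**Lemma 2.** *For a packet from group $k$, $\mathbb EY_c(w)=\mu(w):=e^{(F_k(w)-F_k(c))/\lambda}$. If $\|w-b\|\le r\le4\lambda$ and $\max\{\|w-c\|,\|b-c\|\}\le\rho\le8\lambda\sqrt\nu$, then*

$$
\operatorname{Var}\big(Y_c(w)-Y_c(b)\big)\le C\mu(b)^2\frac{r^2}{\lambda^2\nu}\Big(1+\frac{\rho^2}{\lambda^2}\Big).
$$

Let $q_k(w)=K^{-1}e^{(F_k(w)-\Phi(w))/\lambda}$ be the adversarial weights, and let $s=\lfloor M/A\rfloor$. Sampling from these weights at the center of a ball of radius about $\lambda$ is an idea from the optimization methods of Carmon et al. (2021) and Carmon & Hausler (2022). We use it to allocate memory.

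**Region replay.** If $s<\Gamma$, use the table alone. Otherwise, each of the first $A$ anchors $a$ owns $s$ packets of rate one, whose lengths are drawn once. When group $k$ first arrives, each packet is independently refilled from that group, with probability equal to the group's weight $q_k(a)$ at that time. To estimate $\Psi(w)$, compute

$$
V=e^{(\Phi(a)-\Phi(b))/\lambda}\big(Y_a(w)-Y_a(b)\big) \tag{7}
$$

for each packet of $a=\pi_A(w)$. Take the median of $\Gamma$ disjoint block averages, each over $\lfloor s/\Gamma\rfloor$ packets.

**Proposition 3.** *For all $K$ and $\lambda\ge0$, region replay satisfies $\mathcal E(w_t)\le C\sqrt\Gamma\,M^{-\alpha}\sqrt A+C\zeta(n,K)$.*

A variant that samples groups uniformly removes $K$ from the memory term even when $d$ is large.

**Proposition 4.** *For $\lambda>0$, there is a design storing only packets and a group counter such that*

$$
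\mathcal E(w_t)\le C(1+B/\lambda)e^{B/\lambda}\zeta(M,M)+C\zeta(n,K).
$$

### 3.3 Replay Buffer Allocation with Dominant Groups

When there are fewer groups than regions, each stored sample should serve many regions. Let $m=\lfloor M/K\rfloor$ and $\nu=m/\Gamma$. We run the following design for as long as

$$
A<M,\qquad \nu\ge1,\qquad m^{-1/d}\le\lambda\sqrt\nu. \tag{8}
$$

Once (8) fails, it fails for all larger $K$.

**Dominant-group replay.** In addition to the table, store two things.

- For each group, keep $F_k(a_1),\ldots,F_k(a_m)$ and $\Gamma$ independent packets of rate $\nu$. When $K$ grows, truncate the values and thin the packets independently to the new rate.
- For each of the first $A$ anchors $a$, list the $\min\{s,K\}$ groups with the largest $F_k(a)$, together with these values. The lists resemble the dominant sets of Nguyen et al. (2024).

Given $w$, let $c_k=a$ if group $k$ is listed at $a=\pi_A(w)$, and let $c_k=\pi_m(w)$ otherwise. Using one packet per group, compute

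$$
V=\frac1K\sum_{k=1}^Ke^{(F_k(c_k)-\Phi(b))/\lambda}\big(Y^{(k)}_{c_k}(w)-Y^{(k)}_{c_k}(b)\big). \tag{9}
$$

Let $\widehat\Psi(w)$ be the median of the $\Gamma$ independent copies.

**Proposition 5.** *Under (8), dominant-group replay satisfies*

$$
\mathcal E(w_t)\le C\sqrt\Gamma\,M^{-\alpha}\big(\sqrt K+(KA/M)^\alpha\big)+C\zeta(n,K).
$$

## 4 Replay Algorithm Design with Matching Guarantees

In this section, we combine the designs, prove that the result is optimal, and then remove the group labels. The theorems are stated for general $L$ and $W$. Their proofs are in Appendix C.

### 4.1 Rehearsal GRCL Algorithm

**Algorithm 1.** Set $M'=\lfloor M/C_0\rfloor$ for a sufficiently large universal constant $C_0$. At each step $t$:

1. Receive $D_t$ and $I_t$.
2. If the group is new, update the designs of Propositions 1, 3, 4 and 5, each with size parameter $M'$. Delete any design whose hypothesis fails.
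3. Output the model of the design with the smallest bound. The candidates also include minimizing (1) with the plain averages of the draws stored in Section 3.1.

The algorithm needs neither the horizon nor the final number of groups.

**Theorem 1.** *Under Assumption 1, for all $M\ge2$, $\lambda\ge0$ and all arrival sequences, Algorithm 1 uses at most $M$ slots. At every time $t$, with $K=K_t$,*

$$
\mathcal E(w_t)\le C\zeta(n,K)+C\min\Big\{LW\,d\log M\cdot\mathcal R_\lambda(M,K),\ \ \big(1+\tfrac B\lambda\big)e^{B/\lambda}\zeta(M,M),\ \ \zeta\big(\tfrac MK,K\big)\Big\}.
$$

The last entry is the bound of Anonymous (2026). In their regime $n\ge M$, Theorem 1 is therefore never weaker by more than a universal constant. The middle entry, read as infinite at $\lambda=0$, applies in any dimension. The first entry gives the following rates when $LW=1$.

| Regularization | Order of $\mathcal R_\lambda(M,K)$ |
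|---|---|
| $0\le\lambda\le M^{-1/d}$ | $\min\{(K/M)^\alpha,\ M^{-1/d}\}$ |
| $M^{-1/d}\le\lambda\le1$ | $M^{-\alpha}\min\{\lambda^{-d/2},\ \sqrt K+(K/(M\lambda^d))^\alpha\}$ |
| $\lambda\ge1$ | $M^{-\alpha}$ |

For example, at $d=2$ the term $\sqrt{K/M}$ becomes $\min\{K/M,M^{-1/2}\}$ without regularization, and $1/M$ for any fixed $\lambda>0$.

### 4.2 Lower Bound for All Rehearsal Methods

**Theorem 2.** *Let $\mathcal W$ be the ball of radius $W$, and let $B\ge3LW$, $K\ge2$, $\lambda\ge0$ and $M,n,p\ge1$. Put $\bar M=\lceil M\log(Kn+2^p+1)\rceil$. There is a loss satisfying Assumption 1 with the following property. For every learner with $M$ slots, some stream of at most $K$ groups, each arriving once with $n$ samples, has final excess risk*

$$
\mathcal E\ge c_d\,LW\big(\mathcal R_\lambda(\bar M,K)+n^{-1/2}\big),
$$

*where $c_d>0$ depends only on $d$.*

Since $A$ is nondecreasing in $M$ and $2\alpha\le3$, definition (2) gives

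$$
\mathcal R_\lambda(M_1,K)\le(M_2/M_1)^3\,\mathcal R_\lambda(M_2,K)\qquad\text{for }M_1\le M_2. \tag{10}
$$

If $B<3LW$, Theorem 2 applies with $L$ replaced by $B/(3W)$. Hence, for fixed $d,B,L,W$ and words of logarithmic length, **the minimax excess risk over streams with at most $K$ groups is $\widetilde\Theta(\mathcal R_\lambda(M,K)+n^{-1/2})$**. The hidden factors are polylogarithmic in $MKn$ and uniform in $\lambda$.

### 4.3 Unknown Group Identities

When $I_t$ is hidden, we compare tasks through their loss functions. A task becomes a new prototype only if no stored estimate (4) already approximates it. Two groups may be merged, but only when their losses are close.

**Theorem 3.** *Suppose identities are hidden, and the learner knows $n$ and a horizon $T$. Under Assumption 1, a learner with $M\ge2$ slots satisfies, for all arrival sequences and $t\le T$,*

$$
\mathcal E(w_t)\le C\zeta(n,MT)+CLW\sqrt{d\log M+\log T}\;\mathcal R_0(M,K_t)+\lambda\log K_t.
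$$

*Conversely, if $\mathcal W$ is the ball of radius $W$ and $B\ge LW$, every learner, even with unlimited memory, has excess risk at least $\min\{\lambda,LW\}/20$ on some stream of four tasks from three groups.*

For fixed $d,B,L,W$ and $T\ge K\ge4$, the minimax rate with hidden identities is therefore $\widetilde\Theta(\mathcal R_0(M,K)+\min\{\lambda,1\}+n^{-1/2})$, where the logarithms now include $T$. To see that the $\mathcal R_0$ term is needed, use normalized units. If $\lambda\le M^{-1/d}$, then $\mathcal R_\lambda=\mathcal R_0$ and Theorem 2 applies. Otherwise $\mathcal R_0\le\min\{\lambda,1\}$.

At $\lambda=0$, this dispenses with the identification assumptions in Propositions 3 and 4 of Anonymous (2026). For fixed $\lambda>0$, it shows that some such assumption is necessary for vanishing risk.

## 5 Conclusion

We determined the minimax rate of GRCL in every fixed dimension, up to logarithms, with and without group identities. The results are statistical: our updates search a large grid and are not computationally efficient. The gain $M^{-1/d}$ matters only when $d$ is small compared with $\log M$. Proposition 4 applies beyond that range, but the sharp dependence on growing $d$ remains open.

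## A Missing Details in Section 2

*Proof of Lemma 1.* The set $\mathcal W$ has a net of radius $B/(L\sqrt n)$ with $N\le(1+2LW\sqrt n/B)^d$ points. Passing to the net changes each deviation by at most $2B/\sqrt n$. By Hoeffding's inequality, the largest deviation on the net exceeds $x$ with probability at most $2JNe^{-nx^2/(2B^2)}$. This gives the second claim, and integrating the tail gives the first. ∎

## B Missing Details in Section 3

### B.1 Preliminaries

To prove (3), suppose that the first $N$ anchors have covering radius $\rho\in(0,2]$. The first $N+1$ anchors are then $\rho$-separated. Comparing volumes gives $N\le(1+2/\rho)^d\le(4/\rho)^d$.

We condition on the datasets when analyzing draws. Suppose that $\max_{\mathcal G}|\widehat\Phi-\Phi|\le\varepsilon$ with conditional probability at least $1-CM^{-2}$. By (3) and Lemma 1,

$$
\mathcal E(w_t)\le2\varepsilon+CM^{-2}+C\zeta(n,K). \tag{11}
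$$

The middle term is absorbed in all our bounds because $\alpha\le3/2$.

Suppose also that, at each point of $\mathcal G$, we have $\Gamma$ independent unbiased estimates of variance at most $v^2$. By Chebyshev's and Hoeffding's inequalities, their median errs by more than $2v$ with probability at most $e^{-\Gamma/8}\le M^{-2d-2}$. Thus all the medians are accurate to $2v$ with probability at least $1-M^{-2}$.

We first treat stored numbers as exact and packet lengths as unrestricted. Appendix B.3 removes both simplifications.

### B.2 Proofs of the Risk Bounds

*Proof of Proposition 1.* Each summand in (4) has absolute value at most $4m^{-1/d}$, and $\widetilde F_k(w)$ is unbiased for $F_k(w)$. Apply Hoeffding's inequality to the at most $M^{2d+1}$ pairs $(k,w)$ with $w\in\mathcal G$. With probability at least $1-M^{-2}$, every error is at most $C\sqrt\Gamma\,m^{-\alpha}$. Now use $m\ge M/(2K)$ and (11). ∎

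*Proof of Proposition 2.* We use the partial coloring theorem of Lovett & Meka (2015) in the following form. Let $x^0\in[-1,1]^N$, $v_j\in\mathbb R^N$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle x-x^0,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$. Their statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives this form for countably many constraints.

Given $2N$ samples, put $f_i=\ell(\cdot,z_{2i-1})-\ell(\cdot,z_{2i})$. For $N\ge64$, let $N_j=2^{dj}\lfloor N/32\rfloor$, and impose two kinds of constraints.

- For each of the first $N_0$ anchors $a$, use the vector $(f_i(a))_i$ with threshold $0$.
- For $j\ge1$ and each of the first $N_j$ anchors $a$, use $(f_i(a)-f_i(\pi_{N_{j-1}}(a)))_i$ with threshold $6\sqrt{dj}$.

The hypothesis holds because $N_0(1+\sum_{j\ge1}(2e^{-9/4})^{dj})\le2N_0\le N/16$. By (3), vectors of level $j\ge1$ have norm at most $16\sqrt N\,2^{-j}N_0^{-1/d}$. Telescoping along successive projections, and using the density of the anchors in $\mathcal W$, gives

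$$
\Big\|\sum_i(x_i-x_i^0)f_i\Big\|_\infty\le C\sqrt d\,N^{1/2-1/d}.
$$

Start at $x^0=0$ and repeat on the remaining fractional coordinates. The errors sum geometrically, since $1/2-1/d\ge1/6$. Once fewer than $64$ coordinates remain, round them arbitrarily at cost $CB$.

Keep $z_{2i-1}$ if $x_i=1$, and $z_{2i}$ otherwise. This halving changes the average loss by $\frac1{2N}\sum_ix_if_i$, whose sup norm is at most $C(\sqrt d\,N^{-\alpha}+B/N)$.

For each new group, start with the first $2^{\lfloor\log_2n\rfloor}$ samples of its task. Halve any group's sample whenever its size exceeds $M/K$. The accumulated error is a geometric sum bounded by $C(\sqrt d(K/M)^\alpha+BK/M)$. Pooling a stored sample with $D_t$ takes a convex combination of two averages, whose error is at most the larger of their errors. Lemma 1, applied to the $K$ initial samples and $D_t$, completes the proof. ∎

*Proof of Lemma 2.* For bounded $h$, conditioning on the packet length gives

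$$
\mathbb E\prod_i(1+h(z_i))=e^{\nu\mathbb Eh}. \tag{12}
$$

This proves the formula for the mean.

Put $E_w=Y_c(w)/\mu(w)$ and $f_w=(\ell(w,\cdot)-\ell(c,\cdot))/(\lambda\sqrt\nu)$, viewed in $L^2$ of the law of one draw. By (12), $\mathbb E[E_wE_{w'}]=e^{\langle f_w,f_{w'}\rangle}$. We have $\|f_w\|,\|f_b\|\le\rho/(\lambda\sqrt\nu)\le8$ and $\|f_w-f_b\|\le r/(\lambda\sqrt\nu)$. Therefore $\operatorname{Var}E_w=e^{\|f_w\|^2}-1\le C\rho^2/(\lambda^2\nu)$, and

$$
\mathbb E(E_w-E_b)^2=\sum_{j\ge1}\frac{\|f_w^{\otimes j}-f_b^{\otimes j}\|^2}{j!}\le\|f_w-f_b\|^2\sum_{j\ge1}\frac{j^28^{2j-2}}{j!}\le\frac{Cr^2}{\lambda^2\nu}.
$$

Finally, write

$$
Y_c(w)-Y_c(b)=(\mu(w)-\mu(b))E_w+\mu(b)(E_w-E_b),
$$

and use $|\mu(w)-\mu(b)|\le C\mu(b)r/\lambda$. ∎

*Proof of Proposition 3.* If $s<\Gamma$, the table has error at most $r\le r\sqrt{\Gamma/s}$. Otherwise $A<M$. By induction on the number of groups, the packets of $a$ are independent, and each comes from group $k$ with probability $q_k(a)$, independently of its length. Lemma 2 shows that (7) has mean

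$$
\frac1K\sum_k\big(e^{(F_k(w)-\Phi(b))/\lambda}-e^{(F_k(b)-\Phi(b))/\lambda}\big)=\Psi(w). \tag{13}
$$

Apply Lemma 2 with $\nu=1$ and $\rho=8\lambda$. Both $\mu(b)$ and the prefactor in (7) are at most $e^8$, and $|\mu(w)-\mu(b)|\le Cr/\lambda$. Hence $\mathbb EV^2\le Cr^2/\lambda^2$.

The median bound and (6) give error $Cr\sqrt{\Gamma/s}$ on $\mathcal G$. In both cases, $s\ge M/(2A)$ and (11) finish the proof. ∎

*Proof of Proposition 4.* Let $x=B/\lambda$ and $\nu=\max\{1,x^2\}$. Keep $\lfloor M/\nu\rfloor$ packets of rate $\nu$, with lengths drawn once. When group $k$ first arrives, refill each packet independently with probability $1/k$. Each packet then comes from a uniformly random group.

For a packet, let $Y(w)=\prod_i(1+\ell(w,z_i)/(\nu\lambda))$, and let $\xi=e^{F_k(w)/\lambda}$ for its random group $k$. By (12),

$$
\mathbb EY=\mathbb E\xi=e^{\Phi(w)/\lambda},\qquad \mathbb EY^2\le e^{x^2/\nu}\,\mathbb E\xi^2.
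$$

Since $\xi\in[e^{-x},e^x]$, we have $\mathbb E\xi^2\le2\cosh x\,\mathbb E\xi-1\le\cosh^2x\,(\mathbb E\xi)^2$. Considering $x\le1$ and $x>1$ separately gives

$$
\operatorname{Var}Y/(\mathbb EY)^2\le e^{x^2/\nu}\cosh^2x-1\le Ce^{2x}x^2/\nu.
$$

Replace $\mathcal G$ by a net of radius $B/\sqrt M$ and size $N\le(1+2\sqrt M/B)^d$. Replace $\Gamma$ by the least odd $\Gamma'\ge8\log(NM^2)$, so that $B\sqrt{\Gamma'/M}\le C\zeta(M,M)$.

If $(1+x)e^x\sqrt{\Gamma'/M}$ exceeds a small universal constant, the claim follows from $\mathcal E\le2B$. Otherwise $\nu\Gamma'\le M$. With probability at least $1-M^{-2}$, the median of $\Gamma'$ block averages of $Y$ then has relative error at most $Cxe^x\sqrt{\Gamma'/M}\le1/2$ on the whole net.

On this event, $\lambda$ times the logarithm of the median is within $CBe^x\sqrt{\Gamma'/M}$ of $\Phi$. Output a minimizer of the median. The net radius and the failure event together cost at most $CB/\sqrt M$, and Lemma 1 accounts for $\Phi-\phi_t$. ∎

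*Proof of Proposition 5.* Independent thinning preserves the law of a packet at the new rate. By Lemma 2, (9) has mean (13).

An unlisted group has $q_k(a)\le1/s$. Since $\log q_k$ is $(2/\lambda)$-Lipschitz, it also has $q_k(b)\le e^{16}/s$.

Apply Lemma 2 with $\rho=8\lambda$ to listed groups and with $\rho=8m^{-1/d}$ to the others. Both choices are allowed by (8). The coefficient of group $k$ in (9), multiplied by its $\mu(b)$, equals $q_k(b)$. Independence across groups gives

$$
\operatorname{Var}V\le\frac{Cr^2}{\lambda^2\nu}\Big(\sum_kq_k(b)^2+\frac{m^{-2/d}}{\lambda^2}\sum_{k\text{ unlisted}}q_k(b)^2\Big)\le\frac{Cr^2}{\lambda^2\nu}\Big(1+\frac{m^{-2/d}}{\lambda^2s}\Big).
$$

The median bound and (6) give error $Cr\sqrt{\Gamma/m}\,\big(1+m^{-1/d}/(\lambda\sqrt s)\big)$ on $\mathcal G$. Substitute $m\ge M/(2K)$, $s\ge M/(2A)$ and $1/\lambda\le A^{1/d}$, and apply (11). ∎

### B.3 Memory and Finite Precision

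Each design stores $O(M)$ words. Its total packet length is Poisson with mean at most $M$, and so exceeds $6M$ with probability at most $2^{-6M}$. This total is either drawn once or changes at most $M$ times. If it ever exceeds $6M$, we delete the design and let it return an arbitrary model. This enforces the memory limit and adds failure probability at most $M^{-2}$.

When group $k$ first arrives, round each newly stored value to within $M^{-3}k^{-2}$. These errors sum over $k$ to at most $\eta=2M^{-3}$. Update (5) is $1$-Lipschitz, so every stored value stays within $\eta$ of its exact counterpart. This handles the table and Proposition 1, using the word length stated in Section 2.1.

In region replay, let $\bar Z_k=ke^{\bar\Phi_k(a)/\lambda}$, where $\bar\Phi_k(a)$ is the stored entry after $k$ groups, and let $\bar Z_0=0$. Use the refill probability

$$
p_k=\frac{e^{F_k(a)/\lambda}}{\bar Z_{k-1}+e^{F_k(a)/\lambda}}.
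$$

If $\delta_j$ is the $j$th rounding error, telescoping gives

$$
p_k\prod_{j>k}(1-p_j)=\bar Z_K^{-1}\,e^{F_k(a)/\lambda}\,e^{\sum_{j\ge k}\delta_j/\lambda}.
$$

This is within a factor $e^{\pm2\eta/\lambda}$ of $q_k(a)$.

Consequently, for both (7) and (9), rounding multiplies each group's term in (13) by a factor within $e^{\pm4\eta/\lambda}$, which is deterministic given the datasets. Here $\eta/\lambda\le1/2$, because $\lambda\ge1/M$. The absolute values of the terms in (13) sum to at most $1+e^4$, so the mean moves by at most $C\eta/\lambda$. The variance bounds and the bound on unlisted weights change by constant factors. By (6), the additional error is $C\eta$, which (11) absorbs.

## C Missing Details in Section 4

We continue to take $L=W=1$.

### C.1 Proof of Theorem 1

For bounded $M$, the theorem follows from $\mathcal E\le2\min\{B,1\}$. Otherwise, by (10) and the definition of $\zeta$, replacing $M$ by $M'$ changes each bound by a universal factor. We may therefore argue with size parameter $M$.

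The second entry of the minimum is Proposition 4. For $K\le M$, the third follows from Lemma 1, applied once to the tasks and once to the stored draws. For $K>M$, it follows from $\mathcal E\le2B$.

For the first entry, put $E=\sqrt K+(KA/M)^\alpha$. Proposition 3 always gives the memory term $C\sqrt\Gamma M^{-\alpha}\sqrt A$. It remains to obtain $C\Gamma M^{-\alpha}E$.

- If $A=M$ and $K\le M$, use Proposition 1.
- If (8) holds, use Proposition 5.
- If $m=\lfloor M/K\rfloor<\Gamma$, then $A\le M<\Gamma K$. Thus $\sqrt A\le\sqrt\Gamma E$, and Proposition 3 suffices.
- In the remaining case, $A<M$, $m\ge\Gamma$ and $\lambda<\sqrt\Gamma m^{-\alpha}$. Then $E\ge\sqrt A\,\lambda^{-1}(2m)^{-\alpha}\ge\sqrt{A/(8\Gamma)}$, and Proposition 3 again suffices.

Since $\Gamma\le Cd\log M$, the theorem follows. ∎

### C.2 Proof of Theorem 2

We hide random signs in the early groups and let the last group ask about them. Late queries also underlie the lower bound of Chen et al. (2022). The count of possible buffers follows sample compression arguments (Littlestone & Warmuth, 1986), and Hadamard queries appear in the reconstruction attacks of Dwork & Yekhanin (2008).

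**Lemma 3.** *Let $J\ge1500\bar M$, let $\theta$ be uniform on $\{\pm1\}^J$, and let $X=U\theta$ for an orthogonal matrix $U$. Suppose the learner has seen at most $K$ tasks of $n$ samples, each sample consisting of a fixed tag and $N$ signs. Given $\theta$, the signs are independent, and each has mean $\gamma\theta_i$ for a prescribed index $i$, where $N\gamma^2\le1$. If $\sigma\in\{\pm1\}^J$ is a function of the memory and the learner's randomness, and $j$ is an independent uniform index, then*

$$
\mathbb P(\sigma_jX_j\le-1/8)\ge1/64 .
$$

*Proof.* Fix the learner's randomness. A *description* $S$ assigns to each slot a position in the data, a word, or the empty symbol. There are at most $(Kn+2^p+1)^M\le e^{\bar M}$ descriptions. Define $\sigma$ arbitrarily on unreachable memory states. Each fixed $S$ then gives a vector $\sigma^S$ that depends on at most $MN$ signs. Put $V_S=\langle\sigma^S,X\rangle$.

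Let $\mathbb E_0$ refer to the law under which those signs are uniform and independent of $\theta$. The true law has density $\prod(1+\gamma\theta_iz)$ with respect to it, with one factor for each sign $z$. The second moment of this density is at most $(1+\gamma^2)^{MN}\le e^M$. Also, $\mathbb E_0e^{2yV_S}\le e^{2y^2J}$, because $\|U^\top\sigma^S\|_2^2=J$. Cauchy–Schwarz gives $\mathbb Ee^{yV_S}\le e^{M/2+y^2J}$. Hence

$$
\mathbb E\langle\sigma,X\rangle\le\mathbb E\max_SV_S\le\inf_{y>0}\Big(\frac{3\bar M}{2y}+yJ\Big)\le\frac J{15}.
$$

Since $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le3$, Hölder's inequality gives $\mathbb E|X_j|\ge1/\sqrt3$. The negative part of $\sigma_jX_j$ therefore has mean at least $\frac12(1/\sqrt3-1/15)\ge\frac14$. By Cauchy–Schwarz, that mean is at most $\frac18+\mathbb P(\sigma_jX_j\le-1/8)^{1/2}$. ∎

**Lemma 4.** *In the setting of Lemma 3, let $G(w)=\lambda\log\sum_ke^{L_k(w)/\lambda}$, summed over the groups seen so far. Suppose there are points $w_j^{\pm}$ and numbers $g_j\in[-1,1]$, not depending on $\theta$, such that for $\epsilon\in\{\pm1\}$,*

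$$
\epsilon X_j\ge1/8\quad\Longrightarrow\quad G(w_j^{\epsilon})\ge g_j+\Delta\ \text{ and }\ G(w_j^{-\epsilon})\le g_j. \tag{14}
$$

*Then, for some $\theta$, one further group forces excess risk at least $\Delta/128$.*

*Proof.* Draw $j$ uniformly. Give the last group the deterministic loss $g_j+\operatorname{dist}(w,\{w_j^+,w_j^-\})$, which is $1$-Lipschitz and bounded by $3$. Up to an additive constant, the final objective is

$$
\phi(w)=\lambda\log\frac{e^{L_{\rm last}(w)/\lambda}+e^{G(w)/\lambda}}2 .
$$

It lies between the average and the maximum of $L_{\rm last}(w)$ and $G(w)$.

Let $w_j^\epsilon$ be the point of the pair nearest to the output $w$, at distance $y$, with ties broken by a fixed rule. Set $\sigma_j=-\epsilon$. Doing this for every possible $j$ defines $\sigma$ as a function of the memory before the last task and the learner's randomness.

By Lemma 3, $\epsilon X_j\ge1/8$ with probability at least $1/64$. On that event, since $G$ is $1$-Lipschitz,

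$$
\phi(w)\ge\tfrac12\big[(g_j+y)+(g_j+\Delta-y)\big]=g_j+\Delta/2,\qquad\phi(w_j^{-\epsilon})\le g_j.
$$

Averaging over $\theta$ and $j$ proves the claim. ∎

**The query points.** Below, $\asymp$ hides constants depending only on $d$. Let $Q$ be the least power of two with $J:=Q^d\ge1500\bar M$, and let $\beta=1/(16Q\sqrt d)$.

Given a factorization $Q=N_1N_2N_3$ into powers of two, index the $J$ coordinates by $j=(u,v,x)$. Here $u,v,x$ range over $\{0,\ldots,N_i-1\}^d$ for $i=1,2,3$, respectively. Set

$$
w_j^\epsilon=4\beta\big(4N_2N_3\,u+2N_3\,v+x+\epsilon e_1/4\big).
$$

These points lie in the unit ball. The distance between two distinct points is at least

- $8\beta N_2N_3$ if their $u$ indices differ;
- $4\beta N_3\|v-\tilde v\|_\infty$ if they share $u$ and have indices $v\ne\tilde v$;
- $2\beta$ otherwise.

We define losses on these points, extend them to $1$-Lipschitz functions on the ball by McShane's formula, and clip them to $[-1,1]$. The tag of a sample specifies which formula applies to it.

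Let $N_*$ be the least power of two that is at least $\max\{1,2d\lambda/\beta\}$, or $Q$ if that is smaller. With $\bar A=\min\{\bar M,\lceil\lambda^{-d}\rceil\}$,

$$
\beta\asymp\bar M^{-1/d},\qquad (Q/N_*)^d\asymp\bar A. \tag{15}
$$

We always take $N_3\ge N_*$. Then either $N_2=1$ or $\beta N_3\ge2d\lambda$. At most $3^{di}$ indices $v'$ lie at sup-distance $i$ from $v$. Thus, for $\lambda>0$,

$$
\Sigma_v:=\sum_{v'\ne v}e^{-\beta N_3\|v-v'\|_\infty/\lambda}\le\sum_{i\ge1}(3/e^2)^{di}\le1. \tag{16}
$$

**Instance I: each group dominates its own region.** Let $N_1=1$. Let $N_2$ be the largest power of two with $N_2^d\le K-1$ and $N_2\le Q/N_*$. Take $U$ to be the identity and $\gamma=N_3^{-d/2}$.

There is one group for each $v'$. Its samples have signs $z_x$ with means $\gamma\theta_{(0,v',x)}$, and their loss at $w^\epsilon_{(0,v,x)}$ is

$$
\epsilon\beta z_x\mathbf 1\{v=v'\}-\beta N_3\|v-v'\|_\infty.
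$$

The distance bounds show that this is $1$-Lipschitz.

For $\lambda>0$, we have $e^{G(w_j^\epsilon)/\lambda}=e^{\epsilon\theta_j\beta\gamma/\lambda}+\Sigma_v$. Put $g_j=\lambda\log(1+\Sigma_v)$. This is zero if $N_2=1$, and lies in $[0,\beta N_3]\subset[0,1]$ otherwise. By Jensen's inequality and (16),

$$
\lambda\log\frac{e^{\beta\gamma/\lambda}+\Sigma_v}{1+\Sigma_v}\ge\frac{\beta\gamma}{1+\Sigma_v}\ge\frac{\beta\gamma}2.
$$

For $\lambda=0$, we have $G(w_j^\epsilon)=\epsilon\theta_j\beta\gamma$ and take $g_j=0$. In both cases (14) holds with

$$
\Delta=\beta\gamma/2\asymp\bar M^{-\alpha}\min\{\sqrt{\bar A},\sqrt K\}. \tag{17}
$$

**Instance II: many groups share the adversarial weight.** The quantity (17) already has order $\mathcal R_\lambda(\bar M,K)$ unless

$$
K\le\bar A\qquad\text{and}\qquad(K\bar A/\bar M)^\alpha\ge C_d\sqrt K,
$$

where $C_d$ is a large constant of our choice. Assume both conditions.

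Take $N_3=N_*$ and $s=N_3^d\asymp\bar M/\bar A$. Let $N_2$ be the largest power of two with $2(N_2N_3)^d\le K-1$. The second condition says $K^{1/d}\ge C_d(\bar M/\bar A)^\alpha\asymp C_dN_3\sqrt s$. For large $C_d$, therefore, $N_2$ exists and $N_2\ge2\sqrt s$. The first condition gives $N_2N_3\le Q$, so $N_1=Q/(N_2N_3)$ is an integer.

Let $H$ be a Sylvester–Hadamard matrix of order $s$, and set

$$
X_{(u,v,x)}=\frac1{\sqrt s}\sum_{x'}H_{xx'}\theta_{(u,v,x')},\qquad\gamma=\min\Big\{N_1^{-d/2},\frac1{4dN_2}\Big\},\qquad\xi=\beta N_2N_3\gamma.
$$

There is one group for each $(v',x',\eta)$ with $\eta\in\{\pm1\}$. Its samples have signs $z_u$ with means $\gamma\theta_{(u,v',x')}$, and their loss at $w^\epsilon_{(u,v,x)}$ is

$$
\eta\beta\big(N_2N_3z_u+\epsilon H_{xx'}\mathbf 1\{v=v'\}\big)-\beta N_3\|v-v'\|_\infty.
$$

Its absolute value is at most $3\beta N_2N_3\le1$, which gives the Lipschitz condition across different $u$. For a common $u$, the check is the same as in Instance I.

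Suppose $\lambda>0$, and now write $a=\xi/\lambda$ and $b=\beta/\lambda$. Summing over $\eta$ and expanding the resulting hyperbolic cosines gives the exact identity

$$
e^{G(w_j^\epsilon)/\lambda}=Z_0+\epsilon Z_1\sqrt s\,X_j,
$$

where

$$
Z_0=2s\cosh a\,(\cosh b+\Sigma_v),\qquad Z_1=2\sinh a\sinh b.
$$

Neither $Z_0$ nor $Z_1$ depends on $\theta$. Let $\tau=\lceil\sqrt s/8\rceil\le s$. We claim that

$$
1\le Z_0-\tau Z_1\le30s\,e^{b-a}. \tag{18}
$$

The lower bound follows from $Z_0-sZ_1\ge2s\cosh(b-a)$. For the upper bound, note that $\xi\le\beta N_3/(4d)$ and consider two cases.

- If $N_3\ge2$, minimality of $N_*$ gives $\beta N_3<4d\lambda$, so $a\le1$. Then $Z_0\le4se^{a+b}\le30se^{b-a}$.
- If $N_3=1$, then $s=\tau=1$ and $a\le b/4$. Thus $Z_0-Z_1=2\cosh(b-a)+2\Sigma_v\cosh a\le4e^{b-a}$.

Put $g_j=\lambda\log(Z_0-\tau Z_1)$. Since $\lambda\le\beta N_3/2\le1/(32N_2)\le1/(64\sqrt s)$, (18) gives $0\le g_j\le\lambda\log(30s)+\beta\le1$.

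The number $\sqrt sX_j$ is an integer, so $\epsilon X_j\ge1/8$ implies $\epsilon\sqrt sX_j\ge\tau$. In that case $G(w_j^{-\epsilon})\le g_j$, while (18) and Jensen's inequality give

$$
G(w_j^\epsilon)-g_j\ge\lambda\log\Big(1+\frac{2\tau Z_1}{Z_0-\tau Z_1}\Big)\ge\lambda\log\big(1+\omega(e^{2a}-1)\big)\ge2\omega\xi,
$$

where $\omega=\tau(1-e^{-2b})/(30s)\in[0,1]$. Since $b\ge1/N_3$, we have $1-e^{-2b}\ge1/(2N_3)$. Hence (14) holds with $\Delta=\xi/(240N_3\sqrt s)$.

For $\lambda=0$, we have $N_3=s=1$ and $G(w_j^\epsilon)=\beta+\epsilon\theta_j\xi$. The same $\Delta$ works with $g_j=\beta-\xi$.

Using (15) and $(N_2N_3)^d\asymp K$, we obtain

$$
\Delta=\frac{\beta}{240\sqrt s}\min\Big\{N_2N_1^{-d/2},\frac1{4d}\Big\}\asymp\bar M^{-\alpha}\min\Big\{\Big(\frac{K\bar A}{\bar M}\Big)^\alpha,\sqrt{\bar A}\Big\}. \tag{19}
$$

Both instances have at most $K-1$ groups before the last. Lemma 4, applied to the larger of (17) and (19), gives the lower bound $c_d\mathcal R_\lambda(\bar M,K)$.

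**The statistical term.** Take one group with loss $z\langle w,e_1\rangle$, where $z$ is a sign with mean $\pm\gamma$ and $\gamma=1/(4\sqrt n)$. At every $w$, the two excess losses are nonnegative and sum to $2\gamma$. The two laws of the task have KL divergence at most $3n\gamma^2$, so Pinsker's inequality bounds their total variation distance by $1/2$. One of them therefore gives excess risk at least $\gamma/2$.

Taking the disjoint union of the sample spaces above yields a single loss for all the instances. This proves Theorem 2. ∎

### C.3 Proof of Theorem 3

*Upper bound.* As before, it suffices to use $O(M)$ slots. Round all stored values to multiples of $M^{-3}$. For the analysis, give each task $t$ its own sequence of $M$ draws. Let $\widetilde F_{t,m}$ be the estimate (4) built from its first $m$ draws, and let $F_{D_t}$ be its average loss. Put

$$
\varepsilon_m=C_1\Big(\zeta(n,MT)+m^{-\alpha}\sqrt{d\log M+\log T}\Big).
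$$

Take $C_1$ to be a large universal constant. By Lemma 1 and Hoeffding's inequality, the following event has probability at least $1-2M^{-2}$: for all $t\le T$ and $m\le M$, both $F_{D_t}$ and $\widetilde F_{t,m}$ are within $\varepsilon_m$ of $L_{I_t}$ on $\mathcal G$. We work on this event.

The first task becomes a prototype. With $J$ prototypes, the learner stores their estimates at size $m=\lfloor M/J\rfloor$. It discards a new task if $F_{D_t}$ is within $2\varepsilon_m$ of some stored estimate on all of $\mathcal G$. Otherwise it adds the task as a prototype. If $J$ exceeds $M$, it stops keeping prototypes. Separately, it stores $\max_{\tau\le t}F_{D_\tau}$ at the first $M$ anchors. Rounding commutes with this maximum, so its error does not accumulate.

A task whose group already has a prototype is always discarded. Hence $J\le K_t$. The population loss of a discarded task is within $4\varepsilon_m$ on $\mathcal G$ of that of some prototype. Since $\varepsilon_m$ only grows over time, the maximum of the current estimates is within $5\varepsilon_m$ of $\max_kL_k$ on $\mathcal G$. The stored maxima approximate the same function to within $\varepsilon_M+4M^{-1/d}$.

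If $J\le M$ and $m^{-\alpha}\le M^{-1/d}$, minimize the first approximation over $\mathcal G$. Otherwise minimize the second. Since $J\le K_t$, this proves the bound for the objective $\max_kL_k$. Finally, $\max_kL_k-\lambda\log K_t\le\phi_t\le\max_kL_k$, which accounts for the last term.

*Lower bound.* Assume $\lambda>0$ and write $x=\langle w,e_1\rangle$. Consider four tasks with deterministic losses $x,x,-x,-x$ and identities either $(1,2,3,3)$ or $(1,1,2,3)$. The learner sees the same data in both cases. The final objectives are

$$
\phi^{(1)}(x)=\lambda\log\frac{2e^{x/\lambda}+e^{-x/\lambda}}3,\qquad\phi^{(2)}(x)=\phi^{(1)}(-x).
$$

Jensen's inequality and Hoeffding's lemma give $x/3\le\phi^{(1)}(x)\le x/3+x^2/(2\lambda)$. Thus $\phi^{(1)}+\phi^{(2)}\ge0$ everywhere. Evaluating at $x=\mp\min\{\lambda,1\}/3$ shows that both minima are at most $-\min\{\lambda,1\}/18$. One of the two streams therefore has excess risk at least $\min\{\lambda,1\}/18$.

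To make the three group distributions distinct, attach to each sample of group $k$ a tag that does not affect the loss. Let it equal $k$ with probability $\delta$, and $0$ otherwise. As $\delta\to0$, the laws of the streams converge in total variation to those above. For small enough $\delta$, the excess risk is at least $\min\{\lambda,1\}/20$. ∎
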